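# The Exact Phase Transition of Least Square Regression for Gaussian Subspace Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

The least square regression (LSR) model clusters data near a union of subspaces by ridge regression followed by spectral clustering. It has been unclear how accurate this procedure is on overlapping or noisy subspaces, how to choose its hyper-parameter without labels, and whether another regularizer could do better. We study these questions for squared LSR affinities and a fixed number of equally large centered Gaussian clusters. The dimension is proportional to the data size, and the covariances satisfy boundedness and trace-balance conditions. First, we derive the exact threshold at which the eigenvectors become informative and, for two clusters, the exact error rate above it. Second, we prove that for two clusters, maximizing the second eigenvalue of the normalized affinity matrix selects the best hyper-parameter from a finite grid, provided that some candidate is above the threshold. Finally, for two random complementary subspaces with noise, we prove that LSR attains the information-theoretic threshold, including its constant. This holds when the pooled covariance is the identity, when it has an inverse Wishart prior, and, with more points than dimensions, when it is completely unknown.

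## 1 Introduction

Subspace clustering asks for a partition of data into groups that each lie near a linear subspace. A standard approach represents every point by the other points, turns the coefficients into an affinity matrix, and applies spectral clustering.

**Prior Work:** Sufficient conditions for success on intersecting or noisy subspaces are known for sparse self-representation [21, 22], thresholding [13], and K-subspaces [24]. For LSR, Lu *et al.* [17] proved that the noiseless solution is block diagonal when the subspaces are independent. Yamaguchi *et al.* [25] derived LSR from random sampling, computed the limiting contribution of outliers to a reconstruction, and recommended a large hyper-parameter when tuning is impossible. These results do not locate the point at which LSR begins to work.

The closest exact result is due to Kammoun and Couillet [14]. They found the spectral phase transition for Gaussian clusters with different covariances, when the affinity is a fixed function of the inner product of two points. This corresponds to an infinite hyper-parameter. At a finite value, every affinity depends on the entire dataset. Related work treats the norm of inner-product kernel matrices [10] and the bulk spectrum of entrywise functions of orthogonally invariant matrices [23].

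**LSR:** For $X=[x_1,\dots,x_N]\in\mathbb R^{D\times N}$, the minimizer of $\|X-XZ\|_F^2+\lambda\|Z\|_F^2$ is

$$Z=X^{\mathrm T}QX,\qquad Q=(XX^{\mathrm T}+\lambda I)^{-1}.\tag{1}$$

Under the zero-diagonal constraint used in [25], the minimizer has off-diagonal entries $Z^*_{ij}=Z_{ij}/(1-Z_{jj})$. We use the same formulas at $\lambda=0$, where $Z$ is the shape interaction matrix [8]. We consider the squared affinity and its usual normalization:

$$W_{ij}=(Z^*_{ij})^2+(Z^*_{ji})^2,\qquad \widetilde W=\mathrm{Diag}(W\mathbf 1)^{-1/2}\,W\,\mathrm{Diag}(W\mathbf 1)^{-1/2}.\tag{2}$$

Let $1=\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $\widetilde W$, with unit eigenvectors $w_1,w_2,\dots$. Spectral clustering into $k$ groups uses $w_2,\dots,w_k$. For $k=2$ it takes the signs of $w_2$.

**Contributions:** Our results concern Gaussian clusters of equal size, with $D$ proportional to $N$, under Assumption 1 below.

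- We show that $\widetilde W$ behaves like a spiked Gaussian orthogonal ensemble (GOE), with an explicit signal strength $\tau(\lambda)$. The threshold is $\tau=1$. For two clusters the error rate above it is $\Phi(-\sqrt{\tau^2-1})$, where $\Phi$ is the standard normal distribution function (Theorem 1).
- For two clusters, we give a label-free rule that selects the best $\lambda$ from a finite grid whenever some candidate has $\tau>1$ (Corollary 1). We also show that a large $\lambda$ can fail where $\lambda=0$ is nearly perfect.
- For two random complementary subspaces with noise, under three kinds of knowledge about the pooled covariance, we prove that no estimator has a lower threshold than LSR (Theorem 2).

## 2 Exact Performance of LSR

Fix $k\ge2$ and let $N\to\infty$. Each label $y_i\in\{1,\dots,k\}$ occurs $N/k$ times, and the points $x_i\sim\mathcal N(0,\Sigma_{y_i}/N)$ are independent. Singular covariances describe noiseless subspaces, and adding a noise covariance describes noisy ones. Write

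$$\Sigma=\frac1k\sum_a\Sigma_a,\qquad \Delta_a=\Sigma_a-\Sigma .$$

For $\lambda>0$, let $\kappa\ge\lambda$ be the unique solution of

$$\lambda=\kappa\Big(1-\frac1N\operatorname{tr}\Sigma(\Sigma+\kappa I)^{-1}\Big),$$

and let $\kappa=0$ for $\lambda=0$. Put $M=(\Sigma+\kappa I)^{-1}$.

**Definition 1** (Signal Matrix)**.** *The signal matrix $\Theta\in\mathbb R^{k\times k}$ has entries*

$$\Theta_{ab}=\frac1k\sqrt{\frac N2}\;\operatorname{tr}(\Delta_aM\Delta_bM)\left(\frac1{\operatorname{tr}(\Sigma M\Sigma M)}-\frac1N\right).\tag{3}$$

This matrix is positive semidefinite and annihilates the constant vector.

**Assumption 1.** *For some constant $C$, the following hold.*

1. *Either $1/C\le\lambda\le C$, $D\le CN$, $\|\Sigma\|\le C$ and $\operatorname{tr}\Sigma\ge N/C$; or $\lambda=0$, $\Sigma$ is any invertible covariance, and $N/C\le D\le(1-1/C)N$.*
2. *$\Theta$ converges. The eigenvalues of its limit on the complement of the constant vector are denoted by $\tau_1\ge\dots\ge\tau_{k-1}$.*
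3. *$\operatorname{tr}(\Delta_aM)$ and $\operatorname{tr}(\Delta_aM\Sigma M)$ are $o(N^{3/4})$ for every $a$.*

The second condition fixes the scale at which the transition occurs. The third is a balance condition on the energies of the clusters. Given the first two, it holds if each $\Delta_a$ has rank $o(N)$. It also holds if $k=2$ and an isometry exchanges $\Sigma_1$ and $\Sigma_2$.

Let $Y\in\mathbb R^{N\times k}$ have the normalized cluster indicators as its columns.

**Theorem 1.** *Under Assumption 1, for $j=1,\dots,k-1$, we have in probability*

$$\sqrt{\frac N2}\,\mu_{j+1}\to\begin{cases}\tau_j+1/\tau_j,&\tau_j>1,\\2,&\tau_j\le1,\end{cases}\qquad\|Y^{\mathrm T}w_{j+1}\|^2\to\begin{cases}1-\tau_j^{-2},&\tau_j>1,\\0,&\tau_j\le1.\end{cases}$$

*If $k=2$ and $\tau=\tau_1>1$, the fraction of points misclassified by the signs of $w_2$, up to exchanging the two labels, converges in probability to $\Phi(-\sqrt{\tau^2-1})$.*

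## 3 Deriving the Phase Transition

We first compute the moments of the affinities. We then compare their quadratic form with that of the GOE on vectors with no large coordinate. Finally, we show that such vectors account for the extreme eigenvalues.

**Preliminaries:** We use $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ for the operator, Frobenius and trace norms. Write $x_i=\Sigma_{y_i}^{1/2}g_i/\sqrt N$, where $G=[g_1,\dots,g_N]$ is standard Gaussian. When $\lambda=0$, invertible linear maps of the data do not change $Z$, so we take $\Sigma=I$. Define

$$r=1-\frac{\operatorname{tr}\Sigma M}{N},\qquad q=\frac{\operatorname{tr}\Sigma M\Sigma M}{N},\qquad v=\frac{r^2q}{1-q}.$$

Both $r$ and $q$ are bounded away from $0$ and $1$. Hence $\|\Delta_a\|_F=O(N^{1/4})$ and $\|\Delta_a\|_1=O(N^{3/4})$.

For $\lambda=0$, the smallest singular value of $X$ exceeds a constant $c>0$ outside an event of probability $e^{-cN}$. To see this, put $z_a=\Sigma_a^{1/2}z$ for a unit vector $z$, so that $\sum_a\|z_a\|^2=k$. Apply Gordon's min–max comparison [12] to the $k$ blocks of $G$. Up to $O(1)$, it bounds the mean of $\sqrt N\sigma_{\min}(X)$ from below by

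$$\mathrm E\min_z\max_e\sum_a\big(\|z_a\|\langle h_a,e_a\rangle+\|e_a\|\langle h'_a,z_a\rangle\big).$$

Here $e=(e_1,\dots,e_k)$ is a unit vector, and $h_a\in\mathbb R^{N/k}$ and $h'_a\in\mathbb R^D$ are independent standard Gaussians. Choosing $e_a=\|z_a\|h_a/(\sqrt k\|h_a\|)$ gives $\sqrt N-\sqrt D-o(\sqrt N)$. Gaussian concentration proves the claim.

We may therefore replace $\lambda=0$ by $N^{-10}$ in resolvent calculations. In all cases, $\|Q\|$ then has bounded moments of every order, also after deleting a bounded number of points.

Write $\xi\prec a$ if $\|\xi\|_{L^p}=O(N^\epsilon a)$ for every $p$ and $\epsilon>0$, and use $O_\prec$ accordingly. Consider a product of boundedly many factors $X$, $X^{\mathrm T}$, $Q$ and bounded deterministic matrices. By the Gaussian $L^p$ Poincaré inequality,

$$\text{its entries fluctuate by }O_\prec(N^{-1/2}),\quad\text{and its trace divided by }N\text{ fluctuates by }O_\prec(N^{-1}).\tag{4}$$

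Sign symmetry gives $\mathrm EZ_{ij}=0$ for $i\ne j$, so $Z_{ij}\prec N^{-1/2}$.

### 3.1 Moments of the Affinities

Let $P=I-\mathbf 1\mathbf 1^{\mathrm T}/N$. Define a matrix $A$ with zero diagonal, and its centered version $B$, by

$$A_{ij}=\sqrt{N/2}\;Z_{ij}^2/v\quad(i\ne j),\qquad B=P(A-\mathrm EA)P.$$

**Lemma 1.** *The following hold.*

1. *There are deterministic numbers $\bar r=r+o(1)$ and $\bar v=v+o(1)$ such that, uniformly in $i$, we have $1-Z_{ii}=\bar r+o_P(N^{-1/4})$ and $\sum_{j\ne i}Z_{ij}^2=\bar v+o_P(N^{-1/4})$. Also $N\,\mathrm EZ_{ij}^2=v+o(1)$ for $i\ne j$.*
2. *$\|P(\mathrm EA)P-Y\Theta Y^{\mathrm T}\|\to0$.*
3. *If all $\Delta_a=0$, any fixed collection of distinct entries $\sqrt NZ_{ij}$, $i<j$, converges with all moments to independent $\mathcal N(0,v)$ variables.*

*Proof.* Put $r_a=(1+\mathrm E\operatorname{tr}(\Sigma_aQ)/N)^{-1}$. Let $Q_i$ be the resolvent without point $i$. The identities

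$$Qx_i=(1-Z_{ii})Q_ix_i,\qquad 1-Z_{ii}=(1+x_i^{\mathrm T}Q_ix_i)^{-1}$$

give $1-Z_{ii}=r_{y_i}+O_\prec(N^{-1/2})$. Gaussian integration by parts gives

$$\mathrm E[x_ix_i^{\mathrm T}Q]=\frac{\Sigma_{y_i}}N\,\mathrm E\big[(1-Z_{ii})Q-Qx_ix_i^{\mathrm T}Q\big].$$

Sum over $i$, and use $XX^{\mathrm T}Q=I-\lambda Q$ and (4). In operator norm,

$$\mathrm EQ=\bar Q+O_\prec(N^{-1}),\qquad \bar Q=\Big(\frac1N\sum_i\mathrm E(1-Z_{ii})\Sigma_{y_i}+\lambda I\Big)^{-1}.$$

The bound on $\|\Delta_a\|_1$ gives $r_a-r_b=O(N^{-1/4})$. Thus $r_1$ solves

$$t+\frac1N\operatorname{tr}\,t\Sigma(t\Sigma+\lambda I)^{-1}=1+o(1).$$

The left side has slope at least one and equals $1$ at $t=r$. Consequently $r_a=r+o(1)$ and $\bar Q=M/r+o(1)$. The balance condition now improves the difference to $r_a-r_b=o(N^{-1/4})$.

For a bounded symmetric matrix $S$, a second integration by parts gives

$$\mathrm E[x_ix_i^{\mathrm T}QSQ]=\frac{\Sigma_{y_i}}N\mathrm E\big[(1-Z_{ii})QSQ-(x_i^{\mathrm T}QSQx_i)Q-Qx_ix_i^{\mathrm T}QSQ-QSQx_ix_i^{\mathrm T}Q\big].$$

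After summation over $i$, the last two terms contribute $O_\prec(N^{-1})$. Hence

$$\mathrm E[QSQ]=\bar Q\Big(S+\frac1k\sum_am_a\Sigma_a\Big)\bar Q+O_\prec(N^{-1}),\qquad m_a=\frac{r_a^2}N\mathrm E\operatorname{tr}(\Sigma_aQSQ)+O_\prec(N^{-1/2}),\tag{5}$$

where $m_a=\mathrm E\,x_i^{\mathrm T}QSQx_i$ for $y_i=a$.

For $S=\Sigma$, all $m_a$ equal $m+o(1)$, where $m=(1+m)q$. Thus $m=q/(1-q)$, and $\mathrm E[Q\Sigma Q]=(1+m)M\Sigma M/r^2+o(1)$. For $S=\Delta_b$, we have $m_a=O(N^{-1/4})$. With the balance condition, we obtain

$$\begin{aligned}
r^4\,\mathrm E\operatorname{tr}(\Sigma Q\Sigma Q)&=Nv+o(N),\\
\mathrm E\operatorname{tr}(\Delta_aQ\Sigma Q)&=o(N^{3/4}),\\
\mathrm E\operatorname{tr}(\Delta_aQ\Delta_bQ)&=r^{-2}\operatorname{tr}(\Delta_aM\Delta_bM)+o(\sqrt N).
\end{aligned}\tag{6}$$

Next, let $Q'$ omit points $i$ and $j$, and put $s_{lm}=x_l^{\mathrm T}Q'x_m$. The Woodbury identity gives

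$$Z_{ij}=\frac{s_{ij}}{(1+s_{ii})(1+s_{jj})-s_{ij}^2}.$$

Square this identity and expand the denominator around its mean. Conditionally on $Q'$, the covariance of $s_{ij}^2$ with $s_{ii}$ or $s_{jj}$ is $O_\prec(N^{-2})$. Therefore, for $y_i=a$ and $y_j=b$,

$$v_{ab}:=N\,\mathrm EZ_{ij}^2=\frac1N\mathrm E\operatorname{tr}(r_a^2\Sigma_aQ\,r_b^2\Sigma_bQ)+O_\prec(N^{-1}).$$

Subtracting its average over $a$ from $r_a^2\Sigma_a$ leaves $r^2\Delta_a$, with Frobenius error $o(N^{1/4})$. By (6), $v_{ab}=v+o(1)$, and the row averages of $(v_{ab})$ agree up to $o(N^{-1/4})$. Moreover, the doubly centered version of $(v_{ab})$ is

$$r^2\operatorname{tr}(\Delta_aM\Delta_bM)/N+o(N^{-1/2}).$$

Together with (4), these facts prove the first two statements.

For the third, omit all the points involved and condition on the remaining resolvent $Q'$. In an eigenbasis of $\Sigma^{1/2}Q'\Sigma^{1/2}$, the numerators $\sqrt Ns_{ij}$ are jointly sums of independent terms with coefficients $O_\prec(N^{-1/2})$. Distinct pairs are uncorrelated, and their variance is $v/r^4+o(1)$. The central limit theorem and hypercontractivity finish the proof. □

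### 3.2 Comparison with the GOE

We use the Stein-kernel method of Chatterjee [6] and Nourdin, Peccati and Viens [18].

**Lemma 2.** *Let $g$ be a standard Gaussian vector. Let $F_t(g)$, $t\in\mathcal T$, be finitely many $C^2$ functions with $\|\nabla F_t\|\le L_1$ and $\|\nabla^2F_t\|\le L_2$. Let $(F_t^{\mathrm G})$ be Gaussian with the same means and covariances. Then*

$$\big|\mathrm E\max_tF_t-\mathrm E\max_tF_t^{\mathrm G}\big|\le C\sqrt{L_1L_2}\,(\log 2|\mathcal T|)^{3/4},$$

$$\log\mathrm Ee^{F_t-\mathrm EF_t}=\tfrac12\operatorname{Var}F_t+O(L_1^2L_2).$$

*Proof.* With an independent copy $g'$, define

$$\Gamma_{st}=\int_0^1\big\langle\nabla F_s(g),\mathrm E_{g'}\nabla F_t(\rho g+\sqrt{1-\rho^2}g')\big\rangle\,d\rho.$$

Gaussian integration by parts gives $\operatorname{Cov}(\phi(F),F_t)=\sum_s\mathrm E[\partial_s\phi(F)\Gamma_{st}]$. In particular, $\mathrm E\Gamma_{st}=\operatorname{Cov}(F_s,F_t)$. Since $\Gamma_{st}$ is $2L_1L_2$-Lipschitz,

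$$\delta:=\mathrm E\max_{s,t}|\Gamma_{st}-\mathrm E\Gamma_{st}|\le CL_1L_2\sqrt{\log2|\mathcal T|}.$$

Interpolate between the centered parts of $F$ and an independent $F^{\mathrm G}$, with weights $\sqrt\theta$ and $\sqrt{1-\theta}$. Use the function $\phi(x)=\beta^{-1}\log\sum_te^{\beta x_t}$, for which $\sum_{s,t}|\partial_s\partial_t\phi|\le2\beta$. The expected maxima differ by at most $\beta\delta+\beta^{-1}\log|\mathcal T|$. Optimizing $\beta$ proves the first claim.

For the second, let $\Lambda(\theta)=\log\mathrm Ee^{\theta(F_t-\mathrm EF_t)}$, and let $\mathrm E_\theta$ be the corresponding tilted expectation. Then $\Lambda'(\theta)=\theta\,\mathrm E_\theta\Gamma_{tt}$. For $\theta\le1$, the tilted law has relative entropy $\theta\Lambda'-\Lambda\le L_1^2$. Gaussian concentration and the entropy inequality give $|\mathrm E_\theta\Gamma_{tt}-\mathrm E\Gamma_{tt}|\le CL_1^2L_2$. Integrate over $\theta\in[0,1]$. □

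Call a matrix-valued map $\Psi(X)$ *regular* if, for all $X$ and all directions $J$,

$$\|\Psi\|\le C,\quad\|d\Psi[J]\|_F\le C\|J\|_F,\quad\|d\Psi[J]\|_1\le C\|J\|_1,\quad\|d^2\Psi[J,J]\|_1\le C\|J\|_F^2.$$

Products and blocks of regular maps are regular. So is $\psi\left(\begin{smallmatrix}0&X\\X^{\mathrm T}&0\end{smallmatrix}\right)$, whenever $\psi$ is the Fourier transform of a finite complex measure with finite second moment. This follows by differentiating the matrix exponential.

For $\lambda>0$, the choice $\psi(x)=\lambda/(\lambda+x^2)$ shows that $Z$ is regular. For $\lambda=0$, take a smooth even bump supported in $(-c,c)$ with $\psi(0)=1$. This gives a regular map equal to $Z$ outside an exponentially unlikely event, and we use that version in the next lemma.

Put $K=N^{1/20}$, and define the set of *flat vectors*

$$\mathcal U=\{u:\ \|u\|=1,\ u\perp\mathbf 1,\ \|u\|_\infty\le K/\sqrt N\}.$$

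Let $H$ be a GOE matrix with off-diagonal variance $1/N$.

**Lemma 3.** *Fix $\sigma\in\{\pm1\}$ and $s\ge0$, and let $\eta\perp\mathbf 1$ be a unit vector in the range of $Y$. For any deterministic nonempty sets $\mathcal S\subseteq\mathcal U$,*

$$\sup_{u\in\mathcal S}u^{\mathrm T}(\sigma B+s\eta\eta^{\mathrm T})u=\mathrm E\sup_{u\in\mathcal S}u^{\mathrm T}(H+s\eta\eta^{\mathrm T})u+o_P(1).$$

*Proof.* We may replace $\mathcal S$ by a polynomially fine net with $e^{O(N\log N)}$ elements. Put $f_u(X)=u^{\mathrm T}A(X)u$. The matrix with off-diagonal entries $u_iu_jZ_{ij}$ and zero diagonal has norm $O(K^2/N)$. Regularity therefore gives

$$\|\nabla f_u\|\le CK^2N^{-1/2},\qquad\|\nabla f_u\|_F\le CK^2,\qquad\|\nabla^2f_u\|\le CK^2N^{-1/2}.\tag{7}$$

The gradient is viewed as a $D\times N$ matrix, and the Hessian as a bilinear form for the Frobenius norm.

Let $X^0=\Sigma^{1/2}G/\sqrt N$. The Powers–Størmer inequality [19] gives

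$$\|\Sigma_a^{1/2}-\Sigma^{1/2}\|_F\le\|\Delta_a\|_1^{1/2}=O(N^{3/8}).$$

On the convex set $\|G\|\le C\sqrt N$, we thus have $\|X-X^0\|_F=O(N^{3/8})$. The first and third bounds in (7) show that $f_u(X)-f_u(X^0)$ is $O(K^2N^{-5/8})$-Lipschitz in $G$ on this set. For large $C$ the complement is exponentially unlikely. By a union bound over the net, the centered differences are uniformly

$$O_P\big(K^2N^{-1/8}\sqrt{\log N}\big)=o_P(1).$$

It remains to treat the case in which all $\Delta_a=0$. As functions of $G$, the $f_u$ satisfy Lemma 2 with $L_1=CK^2N^{-1/2}$ and $L_2=CK^2N^{-3/2}$. The supremum concentrates, and the comparison error in Lemma 2 tends to zero. We may therefore replace $A-\mathrm EA$ by a centered Gaussian matrix $A^{\mathrm G}$ with the same covariance.

By exchangeability, the covariance of two entries is $c_2$, $c_1$ or $c_0$, according to the number of indices they share. Lemma 1 gives $c_2=(1+o(1))/N$ and $c_1,c_0=o(1/N)$. The covariance operator has three eigenspaces:

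- the constant arrays, with eigenvalue $O(N)$;
- the arrays $(a_i+a_j)$ with $\sum_ia_i=0$, with eigenvalue $O(1)$;
- their orthogonal complement, with eigenvalue $c_2-2c_1+c_0$.

Apply its square root to a standard Gaussian array. This couples the matrices so that, off the diagonal,

$$A^{\mathrm G}_{ij}=(1+o(1))H_{ij}+a_i+a_j,$$

where the $a_i$ are Gaussian with variance $O(1/N)$. Since $P(a\mathbf 1^{\mathrm T}+\mathbf 1a^{\mathrm T})P=0$, we get $\mathrm E\|P(A^{\mathrm G}-H)P\|\to0$. Finally, $-H$ and $H$ have the same law. □

### 3.3 Flatness of the Extreme Eigenvectors

**Lemma 4.** *Let $B'=\sigma B+s\eta\eta^{\mathrm T}$ be as in Lemma 3. Its empirical spectral distribution converges in probability to the semicircle law on $[-2,2]$. For every $\delta>0$, the following holds with probability tending to one. If $\lambda_{\max}(B')\ge2+\delta$, then $\mathcal U$ meets the span of the eigenvectors with eigenvalues at least $\lambda_{\max}(B')-\delta$.*

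*Proof.* Fix $i$, with $y_i=a$. Let $b$ be column $i$ of $B'$ without its diagonal entry, and let $B_-$ be the minor obtained by deleting index $i$.

*Removing one point.* Let $Z^{(i)}$ be the solution without $x_i$, and put $z=(Z_{ij})_{j\ne i}$. The corresponding minor of $Z$ is $Z^{(i)}-zz^{\mathrm T}/(1-Z_{ii})$. We have

$$\|Z^{(i)}\circ zz^{\mathrm T}\|\le\|z\|_\infty^2\prec N^{-1},\qquad\|z\|_4^4\prec N^{-1}.$$

Hence the minor of $A$ is within $O_\prec(N^{-1/2})$ of its version without $x_i$. Row and column $i$ have norm $O_\prec(1)$, so centering by $P$ transfers only $O_\prec(N^{-1/2})$ from them into the minor. Thus

$$\|B_--B^{(i)}\|\prec N^{-1/2}\tag{8}$$

for a matrix $B^{(i)}$ independent of $x_i$.

Conditionally on the other points $X_{-i}$, the vector $\zeta=\sqrt NX_{-i}^{\mathrm T}Q_ix_i$ is Gaussian with covariance $\Gamma=X_{-i}^{\mathrm T}Q_i\Sigma_aQ_iX_{-i}$. Also $\sqrt Nz=(1-Z_{ii})\zeta$. By (4), the entries of $(A-\mathrm EA)\mathbf 1/N$ are $O_\prec(N^{-1})$. Using (4) again, we obtain $B'_{ii}\prec N^{-1}$ and

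$$\|b-\xi\|\prec N^{-1/2},\qquad\xi=\frac{\sigma r_a^2}{v\sqrt{2N}}\big(\zeta\circ\zeta-\operatorname{diag}\Gamma\big).$$

The conditional covariance of $\xi$ is $r_a^4(\Gamma\circ\Gamma)/(v^2N)$. Outside an exponentially unlikely event, it has norm $O(1/N)$, since $\|\Gamma\circ\Gamma\|\le\|\Gamma\|^2$. Moreover, $\Gamma_{jj}=v/r^2+o_P(1)$ uniformly, and $\Gamma_{jl}\prec N^{-1/2}$ for $j\ne l$. Therefore $\|N\operatorname{Cov}\xi-I\|_F=o_P(\sqrt N)$.

For any bounded matrix $R$ independent of $x_i$, it follows that

$$\|R\xi\|\prec\|R\|_F/\sqrt N,\qquad\xi^{\mathrm T}R\xi=\operatorname{tr}R/N+o_P(1).\tag{9}$$

The first estimate is Gaussian hypercontractivity. For the second, the gradient of $\xi^{\mathrm T}R\xi$ in $\zeta$ has norm at most $C\|\zeta\|_\infty\|\xi\|/\sqrt N\prec N^{-1/2}$. These moment bounds make both estimates uniform over $i$.

*The bulk.* For fixed nonreal $z$, put $m_N=\operatorname{tr}(z-B')^{-1}/N$. The Schur complement formula, (8) and (9) give $m_N=(z-m_N)^{-1}+o_P(1)$. This proves the semicircle law. The same estimates show that the spectral measure of $b$ for $B_-$ converges to that law, uniformly in $i$, and that $\|b\|^2\to1$.

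*Eigenvalues outside the bulk.* Put $\delta'=\delta/100$ and take $t\in\{2+\delta',2+2\delta',\dots\}$. Only polynomially many such values are relevant. Let $\Pi_t$ project onto the eigenvectors of $B'$ with eigenvalues at least $t$, and put $n(t)=\operatorname{rank}\Pi_t$. Split $b=b_{\rm lo}+b_{\rm hi}$ according to whether the eigenvalues of $B_-$ are below $t-\delta'$.

An eigenvector $(w_i,w_-)$ of $B'$ with eigenvalue $z\ge t$ satisfies

$$\big(z-B'_{ii}-b_{\rm lo}^{\mathrm T}(z-B_-)^{-1}b_{\rm lo}\big)w_i=\langle b_{\rm hi},w_-\rangle,$$

where the inverse acts on the lower spectral subspace. The quadratic term is at most the integral of $1/\max(2+\delta'-x,\delta')$ against the spectral measure of $b$. This is at most $1+o_P(1)$, because the integral of $1/(2-x)$ against the semicircle law equals $1$. Thus $|w_i|\le2|\langle b_{\rm hi},w_-\rangle|$, and Bessel's inequality gives $(\Pi_t)_{ii}\le4\|b_{\rm hi}\|^2$.

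Let $\phi$ increase smoothly from $0$ at $t-2\delta'$ to $1$ at $t-\delta'$. It is operator Lipschitz, so

$$\|b_{\rm hi}\|\le\|\phi(B_-)b\|\le\|\phi(B^{(i)})\xi\|+O_\prec(N^{-1/2}).$$

By (8), (9) and interlacing, with probability tending to one,

$$(\Pi_t)_{ii}\le N^{1/100}\,\frac{1+n(t-3\delta')}N\quad\text{for all }i\text{ and }t.\tag{10}$$

Let $t_0$ be the largest grid point not exceeding $\lambda_{\max}(B')$, and put $t_j=t_0-3j\delta'$. Since $1\le n(t_0)\le n(t_{20})\le N$, some $j<20$ satisfies $n(t_{j+1})\le N^{1/20}n(t_j)$.

Project a standard Gaussian vector by $\Pi_{t_j}$ and normalize it. By (10), with positive probability all its squared coordinates are at most $CN^{6/100}\log N/N\le K^2/N$. It is orthogonal to $\mathbf 1$, because $B'\mathbf 1=0$. This is the required vector. □

### 3.4 Proof of Theorem 1

We use the following facts about the spiked GOE [4]. The largest eigenvalue of $H+s\eta\eta^{\mathrm T}$ tends to $2$ for $s\le1$ and to $s+1/s$ for $s>1$. In the latter case, the second eigenvalue tends to $2$, and the squared overlap of the top eigenvector with $\eta$ tends to $1-s^{-2}$. These facts also hold on $\mathbf 1^\perp$. By rotation invariance, the remaining component of that eigenvector has a uniformly random direction. In particular, the eigenvector belongs to $\mathcal U$ with probability tending to one.

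Lemmas 3 and 4 therefore give

$$\|B\|\le2+o_P(1),\qquad\lambda_{\max}(B+s\eta\eta^{\mathrm T})\to s+1/s\quad(s>1).\tag{11}$$

**Normalization:** Let $W^0$ be $Z\circ Z$ with its diagonal removed. By Lemma 1, $W$ is proportional to $W^0+EW^0+W^0E$, with $E$ diagonal and $\|E\|=o_P(N^{-1/4})$. Rescale $W$ to equal this matrix. The degree vectors of both $W^0$ and $W$ have entries $\bar v+o_P(N^{-1/4})$.

By (11), $\|PW^0P\|=O_P(N^{-1/2})$. Thus $\|W^0P\|=o_P(N^{-1/4})$, and $\|P(W-W^0)P\|=o_P(N^{-1/2})$. For $d=W\mathbf 1$,

$$W-\frac{dd^{\mathrm T}}{\mathbf 1^{\mathrm T}d}=PWP-\frac{Pdd^{\mathrm T}P}{\mathbf 1^{\mathrm T}d},$$

and the last term has norm $o_P(N^{-1/2})$. Conjugating by $\mathrm{Diag}(d)^{-1/2}$ and using Lemma 1 gives

$$\sqrt{N/2}\,\big(\widetilde W-w_1w_1^{\mathrm T}\big)=B+Y\Theta Y^{\mathrm T}+o_P(1)\tag{12}$$

in operator norm.

**Eigenvalues and overlaps:** Put $R(z)=(z-B)^{-1}$. The top eigenvalue in (11) solves $s\,\eta^{\mathrm T}R(z)\eta=1$. Since this holds for every $s>1$, we obtain

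$$\eta^{\mathrm T}R(z)\eta\to m(z):=1/s\qquad\text{for }z=s+1/s>2.$$

By polarization, the compression of $R(z)$ to $\operatorname{range}(Y)\cap\mathbf 1^\perp$ converges to $m(z)I$. By analyticity, the convergence is locally uniform and extends to the derivative.

The eigenvalues of $B+Y\Theta Y^{\mathrm T}$ above the spectrum of $B$ are the roots of $\det(I-\Theta Y^{\mathrm T}R(z)Y)$. Their limits above $2$ are therefore $\tau_j+1/\tau_j$ for $\tau_j>1$, with multiplicity. The other leading eigenvalues tend to $2$, by the semicircle law.

By (12), a unit eigenvector with limiting eigenvalue $z>2$ satisfies $w=R(z)Y\Theta Y^{\mathrm T}w+o_P(1)$. Multiplying by $Y^{\mathrm T}$ gives $Y^{\mathrm T}w=m(z)\Theta Y^{\mathrm T}w+o_P(1)$. Taking norms in the first equation then yields

$$\|Y^{\mathrm T}w\|^2\to-m(z)^2/m'(z)=1-\tau_j^{-2}.$$

For eigenvalues tending to $2$, consider the spectral measure of the $l$-th spike direction for the matrix in (12). By the Woodbury identity, its Stieltjes transform tends to $1/(s-\tau_l)$ at large $z=s+1/s$. The limiting measure has no atom at $2$, since $z-2=(s-1)^2/s$. Such eigenvectors therefore have vanishing overlap with every spike direction. By (12), they are also asymptotically orthogonal to $\mathbf 1$.

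**Error rate:** Let $k=2$ and $\tau>1$, and let $\eta$ be the normalized $\pm1$ label vector. The matrix $B+\tau\eta\eta^{\mathrm T}$ has only one eigenvalue separated above $2$. By Lemma 4, its top eigenvector $w$ belongs to $\mathcal U$ with probability tending to one.

For the top GOE eigenvector, after fixing its sign, the empirical law of $N\eta_iw_i$ tends to $\mathcal N(\sqrt{1-\tau^{-2}},\tau^{-2})$. Its sign error thus tends to $e_*=\Phi(-\sqrt{\tau^2-1})$.

Fix $\epsilon>0$. Let $\mathcal S$ consist of the flat vectors within distance $\delta$ of a unit vector whose sign error differs from $e_*$ by more than $\epsilon$. The limiting normal law has no atom at zero. Hence, for small $\delta$, the set $\mathcal S$ stays a fixed distance from both signs of the top GOE eigenvector, with probability tending to one.

The spectral gap and Gaussian concentration now bound the expected GOE supremum over $\mathcal S$ strictly below $\tau+1/\tau$. Lemma 3 gives $w\notin\mathcal S$ with probability tending to one. By (12), $w_2=\pm w+o_P(1)$, which completes the proof. □

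## 4 Hyper-parameter Choice

The normalization of $\mu_2$ in Theorem 1 is the same for every $\lambda$. Thus the signal strengths of different candidates can be compared without labels.

**Corollary 1.** *Let $k=2$. Suppose that Assumption 1 holds for every $\lambda$ in a fixed finite set, and that $\tau_{\max}=\max_\lambda\tau(\lambda)>1$. Choose $\hat\lambda$ from this set to maximize $\mu_2$. Then the error rate of LSR with $\hat\lambda$ converges in probability to $\Phi(-\sqrt{\tau_{\max}^2-1})$.*

*Proof.* The limit of $\sqrt{N/2}\,\mu_2$ is constant for $\tau\le1$ and strictly increasing afterwards. Hence $\tau(\hat\lambda)=\tau_{\max}$ with probability tending to one. □

Selecting affinity matrices by their eigenvalues is an established practice; see, for example, [9]. Corollary 1 gives a setting in which such a rule has the same asymptotic error as tuning with the true labels.

**Is a large value safe?:** Let $\Sigma_1$ and $\Sigma_2$ be projections onto two subspaces of equal dimension that together span $\mathbb R^D$. Suppose that $s$ principal angles equal $\vartheta$ and all the others vanish. Let $D/N\to\gamma<1$ and $s/\sqrt N\to s_0>0$, and put $\omega=\sin^2\vartheta/4$.

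In each principal plane, $\Sigma=\mathrm{Diag}(\cos^2\frac\vartheta2,\sin^2\frac\vartheta2)$, and $\Delta_1$ has zero diagonal and off-diagonal entry $\sqrt\omega$. Assumption 1 holds, and (3) gives

$$\tau(\lambda)=\frac{\sqrt2s_0}{\gamma}\cdot\frac{\omega\big((1+\kappa)^2-\gamma\big)}{\kappa^2+\kappa+\omega},\qquad\lambda=\kappa\Big(1-\frac\gamma{1+\kappa}\Big).$$

In particular,

$$\tau(0)=\frac{\sqrt2s_0(1-\gamma)}\gamma,\qquad\tau(\infty)=\frac{\sqrt2s_0\,\omega}\gamma.$$

At $\lambda=0$, the threshold is $s\sim D\sqrt N/(\sqrt2(N-D))$, regardless of the angle.

If $\gamma>1-\omega$, the curve $\tau(\lambda)$ starts below its limit, peaks at a finite positive value, and then approaches a plateau. This agrees with the empirical observation in [25] that small values hurt more than large ones.

For small angles the behavior is different. Fix any $\lambda_0>0$, take $s_0$ large, and then take $\vartheta$ small. The error at $\lambda=0$ is arbitrarily small, while every fixed $\lambda\ge\lambda_0$ is below the threshold.

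## 5 Optimality of LSR

We now ask whether another regularizer, or any other estimator, can have a lower threshold. In the noiseless example above, exhaustive search can do better when each cluster has more points than dimensions. We therefore consider a noisy model.

Let $D$ be even, and let $P_+$ and $P_-=I-P_+$ project onto a uniformly random pair of complementary orthogonal $D/2$-dimensional subspaces. Put $T=P_+-P_-$. Draw uniformly random balanced labels $y\in\{\pm1\}^N$, and observe

$$x_i=\Sigma^{1/2}g_i/\sqrt N,\qquad g_i\sim\mathcal N(0,I+\varepsilon y_iT).$$

Since $I\pm\varepsilon T=(1-\varepsilon)I+2\varepsilon P_\pm$, each $g_i$ is a signal in one of the subspaces plus white noise. The factor $\Sigma^{1/2}$ makes the subspaces oblique and the noise colored. Assume

$$D/N\to\gamma\in(0,\infty),\qquad\varepsilon^2\sqrt{N/2}\to\beta\in(0,\infty).$$

We consider three cases. In case (b), $G_0$ is an unobserved $D\times\nu$ standard Gaussian matrix, independent of everything else.

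| Case | Pooled covariance | $p$ | Hyper-parameter |
|---|---|---|---|
| (a) | $\Sigma=I$ | $0$ | a sufficiently large constant |
| (b) | $\Sigma^{-1}=G_0G_0^{\mathrm T}/\nu$, with $\nu/N\to\alpha\in(\gamma,\infty)$ | $\gamma/(1+\alpha)$ | $\lambda=\nu/N$ |
| (c) | $\Sigma\succ0$ arbitrary and unknown, with $\gamma<1$ | $\gamma$ | $\lambda=0$ |

**Theorem 2.** *Put $\tau_*=\beta(1-p)$.*

1. *If $\tau_*>1$, LSR with the stated hyper-parameter has limiting error strictly below $1/2$. In cases (b) and (c), this error is $\Phi(-\sqrt{\tau_*^2-1})$.*
2. *If $\tau_*<1$, the expected error of every estimator tends to $1/2$. In case (c), the expected error is maximized over $\Sigma$.*

Thus, in case (b), the Frobenius regularizer attains the optimal threshold when its weight matches the strength of the prior on the covariance.

*Proof of the first statement.* We apply Theorem 1 conditionally on $\Sigma$ and $T$. Concentration over $T$ verifies the balance condition and gives

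$$\operatorname{tr}(\Delta_1M\Delta_1M)=\varepsilon^2\big((\operatorname{tr}\Sigma M)^2/D+o_P(N)\big).$$

In case (a), (3) gives $\tau=\beta(1-\gamma/(1+\kappa)^2)$, which tends to $\beta$ as $\lambda\to\infty$. In case (c), it gives $\tau=\beta(1-\gamma)$.

In case (b), $\Sigma$ has bounded norm and trace of order $N$, with probability tending to one. To identify $r$ and $v$, set $\varepsilon=0$ and $n=N+\nu$. Then $Z$ is the leading $N\times N$ block of the projection onto the row space of $[g_1,\dots,g_N,G_0]$. Apply Lemma 1 once conditionally on $\Sigma$, and once to this projection, with $n$ points and $\lambda=0$. Comparing the diagonals and the sums of squared entries gives

$$r\to1-p,\qquad v=Np(1-p)/n+o_P(1).$$

Since $\operatorname{tr}\Sigma M=N(1-r)$ and $(1-q)/q=r^2/v$, substitution into (3) gives $\tau=\beta(1-p)$. □

*Proof of the second statement.* We use a truncated second-moment argument; see [2] for this approach to clustering by means.

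**Reducing the observation:** Let $G=[g_1,\dots,g_N,G_0]$ have $n$ columns, with no $G_0$ in cases (a) and (c). Let $\Pi$ project onto its row space. Given $y$, and after averaging over $T$, the law of $G$ is invariant under left rotations. Define the observation $\mathcal O$ to be $G$ in case (a), and $\Pi$ in the other cases.

In case (b), the law of $X$ is also invariant under left rotations. Hence $X^{\mathrm T}X$ is sufficient, and it is a function of $\Pi$.

In case (c), we may replace $\Sigma^{1/2}$ by a lower triangular factor with positive diagonal. This group is amenable. For a dominated model with an amenable invariance group and a finite action space, the Hunt–Stein theorem [5] reduces the minimax risk to invariant procedures. An invariant procedure depends only on the Gram–Schmidt frame of the rows. Given $\Pi$, this frame is uniform whatever the labels.

It therefore suffices to treat estimators based on $\mathcal O$. Let $\mathrm P_0$ and $\mathrm E_0$ refer to standard Gaussian $G$, and let $\ell_y(G)$ be the likelihood ratio for labels $y$, averaged over $T$.

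**Expanding the likelihood:** For a symmetric matrix $S$, put $h(S)=\log\mathrm E_Te^{D\langle T,S\rangle}$, and let $\mathrm E_S$ denote the tilted expectation. We claim that

$$h(S)=D\|S\|_F^2-(\operatorname{tr}S)^2+e(S),\qquad\|\nabla e(S)\|_F\le CD(\|S\|+D^{-1})\|S\|_F.\tag{13}$$

Let $\Omega$ range over the elementary rotation generators $e_ae_b^{\mathrm T}-e_be_a^{\mathrm T}$, $a<b$. Integration by parts under conjugation gives

$$\mathrm E_S\sum_\Omega\big([\Omega,[\Omega,T]]+D\langle[\Omega,T],S\rangle[\Omega,T]\big)=0.$$

Since $T^2=I$ and $\operatorname{tr}T=0$, the two sums equal $-2DT$ and $4D(S-TST)$. Thus $\mathrm E_ST=2(S-\mathrm E_S[TST])$.

Concentration on the special orthogonal group [16] and the entropy inequality give

$$|\mathrm E_Sf-\mathrm E_Tf|\le C\sqrt{\mathrm{KL}/D}$$

for every $1$-Lipschitz $f$, where $\mathrm{KL}$ is the relative entropy of the tilt. Apply this first to $\langle T,S\rangle$. Since $\mathrm{KL}\le D\,\mathrm E_S\langle T,S\rangle$, we get $\mathrm{KL}\le CD\|S\|_F^2$. Apply it next to linear functionals of $TST$, to obtain

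$$\|\mathrm E_S[TST]-\mathrm E_T[TST]\|_F\le C\|S\|\|S\|_F.$$

Rotation invariance gives

$$\mathrm E_T[TST]=\frac{D(\operatorname{tr}S)I+(D-2)S}{(D-1)(D+2)}.$$

As $\nabla h=D\,\mathrm E_ST$, claim (13) follows.

Now put $\varepsilon'=\varepsilon/(1-\varepsilon^2)$. The Gaussian density formula gives

$$\log\ell_y=\text{const}-\frac{\varepsilon\varepsilon'}2\sum_{i\le N}\|g_i\|^2+h(S_y),\qquad S_y=\frac{\varepsilon'}{2D}\sum_{i\le N}y_ig_ig_i^{\mathrm T}.$$

Define

$$F_y=\sum_{i\ne j\le N}y_iy_j\langle g_i,g_j\rangle^2,\qquad V=\sum_{i\le N}(\|g_i\|^2-D)^2,\qquad\theta=\frac{\varepsilon'^2}{4D}\asymp N^{-3/2}.$$

Since the labels are balanced, $(\operatorname{tr}S_y)^2\le\theta NV/D$. Expanding (13) gives

$$\log\ell_y=\text{const}+\theta F_y+O(\theta V)+\frac{\varepsilon'^2-\varepsilon\varepsilon'}2\sum_{i\le N}\|g_i\|^2+e(S_y).\tag{18}$$

Consider the convex set $\mathcal C=\{\|G\|\le C_0\sqrt N\}$, where $C_0$ is a large constant. On it, $\|S_y\|=O(N^{-1/4})$, and $G\mapsto S_y$ is $O(N^{-3/4})$-Lipschitz. The last two terms in (18) are therefore $O(N^{1/4})$-Lipschitz. Also on $\mathcal C$,

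$$V\le CN\sum_{i\le N}(\|g_i\|-\sqrt D)^2.$$

The square root of this last sum is $1$-Lipschitz and has mean $O(\sqrt N)$.

Gaussian concentration now gives a constant $c_N$, independent of $y$, and left-rotation-invariant events $\mathcal E_y\subseteq\mathcal C$ such that

$$\log\ell_y=c_N+\theta F_y+O(N^{0.9})\ \text{ on }\mathcal E_y,\qquad\mathrm P_0(\mathcal C\setminus\mathcal E_y)\le e^{-cN^{1.2}}.\tag{19}$$

The function $\log\ell_y$ is itself $O(\sqrt N)$-Lipschitz on $\mathcal C$. Since $\mathrm E_0\ell_y=1$, concentration gives $\mathrm E_0[\ell_y^2\mathbf 1_{\mathcal C}]=e^{O(N)}$. By Cauchy–Schwarz, $\mathcal C\setminus\mathcal E_y$ is also negligible under the model with labels $y$. So is $\mathcal C^c$, for large $C_0$.

**Bounding the second moment:** On $\mathcal C$, the matrix $G^{\mathrm T}G/N$ agrees with a regular map of $G/\sqrt N$. Use that map to define a smooth version $\widetilde F_y$. The calculation in (7) shows that $\theta\widetilde F_y$ satisfies Lemma 2 with $L_1=O(\sqrt N)$ and $L_2=O(N^{-1/2})$. Its mean and variance differ from those of $\theta F_y$ by $o(1)$. In particular, its variance is at most $C_1N$, with $C_1$ independent of $C_0$.

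For large $C_0$, we have $\mathrm P_0(\mathcal E_y^c)\le e^{-cC_0^2N}$. Lemma 2 and Cauchy–Schwarz then show that $\mathcal E_y^c$ carries at most half of $\mathrm E_0e^{\theta\widetilde F_y}$. Using (19) and $\mathrm E_0\ell_y=1$, we obtain

$$c_N+\theta\,\mathrm E_0F_y+\tfrac12\theta^2\operatorname{Var}_0F_y\le o(N).\tag{20}$$

In cases (b) and (c), now intersect $\mathcal E_y$ with $\{\sigma_{\min}(G)\ge c\sqrt N\}$. For small $c$, this event still has probability tending to one under the model. Put $L_y=\mathrm E_0[\ell_y\mathbf 1_{\mathcal E_y}\mid\mathcal O]$.

Two conditionally independent null samples given $\mathcal O$ can be represented by $G$ and $G'$, where $G'=G$ in case (a). In the other cases, by left-rotation invariance, we may take

$$G'=(G''G''^{\mathrm T})^{1/2}U,\qquad U=(GG^{\mathrm T})^{-1/2}G,$$

with $G''$ an independent standard Gaussian matrix. On the truncated events, both $U$ and $G''G''^{\mathrm T}/N$ agree with regular maps. Lemma 2 thus applies to a smooth version of $\theta(F_y(G)+F_{y'}(G'))$. Together with (19) and (20), it gives

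$$\mathrm E_0[L_yL_{y'}]\le\exp\big(\theta^2\operatorname{Cov}_0(F_y(G),F_{y'}(G'))+o(N)\big),\tag{21}$$

uniformly in $y$ and $y'$.

Put $\rho=\langle y,y'\rangle/N$. Consider an exchangeable symmetric array $(\xi_{ij})$, with covariances $c_2,c_1,c_0$ as in Lemma 3. Summation over the index patterns, using balance, gives

$$\operatorname{Cov}\Big(\sum_{i\ne j}y_iy_j\xi_{ij},\sum_{i\ne j}y'_iy'_j\xi_{ij}\Big)=2c_2N^2\rho^2+O\big(Nc_2+N^2|c_1|+N^2|c_0|\big).\tag{22}$$

In case (a), take $\xi_{ij}=\langle g_i,g_j\rangle^2$. Then $c_2\sim2D^2$ and $c_1,c_0=o(N^2)$.

In the other cases, $GG^{\mathrm T}$ is Wishart and independent of $U$, so

$$\mathrm E_0[\langle g_i,g_j\rangle^2\mid U]=n(n+1)\Pi_{ij}^2+n\Pi_{ii}\Pi_{jj}.$$

By (4), the second term contributes only $O_\prec(N)$ to the fluctuation of $\mathrm E_0[F_y\mid U]$. For the first term, Lemma 1 gives $c_2\sim2D^2(1-p)^2$ and $c_1,c_0=o(N^2)$.

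In all three cases, the covariance in (21) is therefore $4D^2(1-p)^2N^2\rho^2+o(N^4)$. Hence

$$\mathrm E_0[L_yL_{y'}]\le\exp\big(N\tau_*^2\rho^2/2+o(N)\big).\tag{23}$$

**Concluding impossibility:** Draw two independent posterior samples $(y,G)$ and $(y',G')$ given $\mathcal O$. The unconditioned likelihood ratio of $\mathcal O$ is at most $1/N$ with probability at most $1/N$ under the model. The truncations fail with probability $o(1)$. Thus, for every $\delta>0$,

$$\mathrm P(|\rho|\ge\delta)\le o(1)+N\,\mathrm E_{y,y'}\big[\mathbf 1_{\{|\rho|\ge\delta\}}\,\mathrm E_0[L_yL_{y'}]\big],$$

where the last expectation is over independent prior labels. Under that prior, Hoeffding's inequality gives $\mathrm P(\rho=x)\le(N+1)e^{-Nx^2/2}$. If $\tau_*<1$, (23) makes the right side tend to zero. Therefore $\mathrm E\rho^2\to0$ for the posterior samples.

Finally, every estimator $\hat y\in\{\pm1\}^N$ satisfies

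$$\frac{\mathrm E\langle\hat y,y\rangle^2}{N^2}\le\frac1N\,\mathrm E\big\|\mathrm E[yy^{\mathrm T}\mid\mathcal O]\big\|_F\le(\mathrm E\rho^2)^{1/2}\to0.$$

Its expected error tends to $1/2$. □

## 6 Conclusion

For equally large Gaussian clusters under Assumption 1, we determined the phase transition of spectral clustering with squared LSR affinities. For two clusters, we also obtained the exact error above the threshold and a label-free choice of the hyper-parameter. In the noisy model of Section 5, no estimator has a lower threshold. We have not shown that the error above the threshold is the smallest possible, and our proofs do not cover absolute-value affinities or non-Gaussian clusters.

## References

[2] J. Banks, C. Moore, R. Vershynin, N. Verzelen, and J. Xu. Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization. *IEEE Transactions on Information Theory*, 2018.

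[4] F. Benaych-Georges and R. R. Nadakuditi. The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices. *Advances in Mathematics*, 2011.

[5] J. V. Bondar and P. Milnes. Amenability: A survey for statistical applications of Hunt–Stein and related conditions on groups. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 1981.

[6] S. Chatterjee. Fluctuations of eigenvalues and second order Poincaré inequalities. *Probability Theory and Related Fields*, 2009.

[8] J. P. Costeira and T. Kanade. A multibody factorization method for independently moving objects. *International Journal of Computer Vision*, 1998.

[9] J. Fan, Y. Tu, Z. Zhang, M. Zhao, and H. Zhang. A simple approach to automated spectral clustering. In *NeurIPS*, 2022.

[10] Z. Fan and A. Montanari. The spectral norm of random inner-product kernel matrices. *Probability Theory and Related Fields*, 2019.

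[12] Y. Gordon. Some inequalities for Gaussian processes and applications. *Israel Journal of Mathematics*, 1985.

[13] R. Heckel and H. Bölcskei. Robust subspace clustering via thresholding. *IEEE Transactions on Information Theory*, 2015.

[14] A. Kammoun and R. Couillet. Covariance discriminative power of kernel clustering methods. *Electronic Journal of Statistics*, 2023.

[16] M. Ledoux. *The Concentration of Measure Phenomenon*. American Mathematical Society, 2001.

[17] C.-Y. Lu, H. Min, Z.-Q. Zhao, L. Zhu, D.-S. Huang, and S. Yan. Robust and efficient subspace segmentation via least squares regression. In *ECCV*, 2012.

[18] I. Nourdin, G. Peccati, and F. G. Viens. Comparison inequalities on Wiener space. *Stochastic Processes and their Applications*, 2014.

[19] R. T. Powers and E. Størmer. Free states of the canonical anticommutation relations. *Communications in Mathematical Physics*, 1970.

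[21] M. Soltanolkotabi and E. J. Candès. A geometric analysis of subspace clustering with outliers. *Annals of Statistics*, 2012.

[22] M. Soltanolkotabi, E. Elhamifar, and E. J. Candès. Robust subspace clustering. *Annals of Statistics*, 2014.

[23] R. Speicher and A. Wendel. Entrywise application of non-linear functions on orthogonally invariant matrices. Preprint, 2024.

[24] P. Wang, H. Liu, A. M.-C. So, and L. Balzano. Convergence and recovery guarantees of the K-subspaces method for subspace clustering. In *ICML*, 2022.

[25] M. Yamaguchi, G. Irie, T. Kawanishi, and K. Kashino. Delving deep into least square regression model for subspace clustering. In *BMVC*, 2019.
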